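# All-or-Nothing Multicommodity Flow Without the No-Bottleneck Assumption

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the all-or-nothing multicommodity flow problem, a request names two vertices of a capacitated network and a demand, and earns credit only if the whole demand is routed. Known poly-logarithmic guarantees with constant congestion assume that no demand exceeds the smallest capacity. We remove this assumption.

For every $\epsilon\in(0,1]$ we give a randomized online algorithm with congestion $1+\epsilon$ that is $O(\epsilon^{-2}\log^3 n)$-competitive for throughput against an oblivious adversary. Demands and capacities are arbitrary, and vertices may have capacities. The network may be undirected, or directed if each request asks for its demand in both directions. Offline, the same guarantee holds deterministically for arbitrary weights. A polynomial dependence on $1/\epsilon$ is necessary unless P = NP.

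The method gives two further results for undirected graphs. With integer edge capacities and integer demands of poly-logarithmic size, we obtain a poly-logarithmic competitive ratio without exceeding any capacity. With unit capacities and arbitrary integer demands, we obtain an offline poly-logarithmic approximation for throughput that uses integral flows and has constant congestion.

**Keywords:** All-or-Nothing Flow, Admission Control, Large Demands, Online Algorithms, Symmetric Demands.

## 1. INTRODUCTION

### 1.1 Background

A customer who asks a network for a fixed amount of bandwidth may not care how the traffic is split among paths, but may have no use for a partial allocation. Chekuri, Khanna and Shepherd [9] modeled this as the *all-or-nothing multicommodity flow problem*. There is an $n$-vertex network with capacities $u$, and there are requests $(s_i,t_i,d_i)$ with weights $w_i$. We must choose a set of requests of large weight and send $d_i$ units of flow between $s_i$ and $t_i$ for each chosen $i$. When $w_i=d_i$, the objective is called *throughput*. A solution has *congestion* $c$ if no load exceeds $c$ times the corresponding capacity.

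For undirected graphs, [9] gives an $O(\log^3 n\log\log n)$-approximation under the *no-bottleneck assumption* $d_{\max}\le u_{\min}$. Without the assumption, that algorithm may add $d_{\max}$ to the load of any edge, so its congestion is unbounded. Yet the assumption excludes the requests for which splitting matters most, namely those too large for any single path.

With arbitrary demands and exact capacities, the problem is as hard to approximate as maximum independent set. It is therefore natural to ask how much extra capacity is needed. Earlier algorithms use congestion $O(\log n/\log\log n)$ offline [6] and $O(\log n)$ online [15], and achieve a constant ratio. We show that congestion $1+\epsilon$ suffices for a poly-logarithmic ratio, even online.

### 1.2 All-or-Nothing Flows with Arbitrary Demands

Call an instance *symmetric* if the network is undirected, or if it is directed and request $i$ needs $d_i$ units from $s_i$ to $t_i$ together with $d_i$ units from $t_i$ to $s_i$. Both edges and vertices may have capacities. The capacities of a directed network need not be symmetric in any way.

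In the online problem the network is known and the requests arrive one at a time. Each must be rejected or permanently routed on arrival. The sequence is fixed before the algorithm makes its random choices. We always compare with an optimum that obeys the capacities exactly. The following is our main theorem.

**THEOREM 1.1.** *For every $\epsilon\in(0,1]$ there is a randomized online algorithm for symmetric instances, with arbitrary demands and capacities, that always has congestion at most $1+\epsilon$ and is $O(\epsilon^{-2}\log^3 n)$-competitive for throughput. It runs in time polynomial in the input size and $1/\epsilon$.*

Equivalently, the algorithm can obey all capacities and give every accepted request a $1/(1+\epsilon)$ fraction of its demand.

**THEOREM 1.2.** *Offline, the same ratio and congestion can be achieved deterministically on symmetric instances with arbitrary nonnegative weights.*

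Each relaxation in Theorem 1.1 is needed. On a path with unit capacities, unit demands and congestion below 2, deterministic online algorithms have ratio $\Omega(n)$ and randomized ones have ratio $\Omega(\log n)$ [3]. One-way requests in directed graphs are hard to approximate within $n^{\Omega(1/c)}$ at constant congestion $c$ [13]. The dependence on $1/\epsilon$ must be nearly linear or worse (Proposition 3.5).

**Routing without congestion.** For small integer demands the extra capacity can be dropped.

**THEOREM 1.3.** *For undirected graphs with integer edge capacities and integer demands at most a known bound $\Delta$, there is a randomized online algorithm that never exceeds a capacity and is $O(\Delta^4\log^6 n)$-competitive for throughput.*

An online algorithm without congestion for unit demands was announced in [9], with the proof deferred. The journal version [11] states its online result with congestion $2+\epsilon$. The case $\Delta=1$ of Theorem 1.3 establishes the announced unit-demand statement.

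**Integral routing.** If constant congestion is allowed, large demands can be routed on whole paths with a ratio independent of their size.

**THEOREM 1.4.** *Consider an undirected multigraph with $m$ unit-capacity edges and arbitrary integer demands. There is a randomized polynomial-time $\mathrm{polylog}(m)$-approximation for throughput in which each accepted request $i$ receives $d_i$ paths, and each edge lies on $O(1)$ paths in total.*

The proofs of Theorems 1.1–1.3 are self-contained. They use neither oblivious routing nor well-linked decompositions.

### 1.3 Related Work

We begin with offline results. The algorithm of [9] rests on Räcke's hierarchical decomposition [20]. For $k$ unit requests in an undirected graph the ratio was improved to $O(\log^2 k)$ in [10], which also treats vertex capacities. In the edge-capacitated unit-demand case that bound is better than Theorem 1.2. Some power of $\log n$ is unavoidable at constant congestion, under a standard complexity assumption [1].

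Chekuri and Ene [8] obtained a poly-logarithmic ratio with constant congestion for symmetric unit demands in directed graphs. Chaturvedi et al. [6] study arbitrary demands, and point out that these constant-congestion results all need the no-bottleneck assumption. For integral routing of unit demands, poly-logarithmic ratios are known with constant congestion [12] and with congestion 2 [14]. Chalermsook et al. [5] treat large demands integrally, but deliver only a poly-logarithmic fraction of each.

Online, Awerbuch, Azar and Plotkin [2] achieve ratio $O(\log n)$ when every demand is a logarithmic factor below every capacity. Even and Medina [15] allow large demands. For polynomially bounded capacities and weights they obtain a constant ratio with congestion $O(\log n)$.

We borrow several ideas:

- exponential arc lengths from [2];
- region growing from [19, 16, 17];
- the random choice of a level from [3, 9];
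- the division of a route into private ends and a thinly spread middle from [9], with a related operation appearing in the flow shortening of [18];
- the repeated removal of the smaller of an out-ball and an in-ball, familiar from decremental reachability [7].

The new step is Lemma 3.1. It finds the private part by augmenting paths, and shows that this part can be isolated by a cheap cut however large the demand is.

## 2. PRELIMINARIES

### 2.1 Notation and Terminology

Unless stated otherwise, $G=(V,E,u)$ is a directed graph with $n$ vertices, $m$ arcs and positive rational arc capacities. For an arc vector $a$ and $F\subseteq E$, write $a(F)=\sum_{e\in F}a(e)$. An arc is *inside* $C\subseteq V$ if both its ends lie in $C$, and $G[C]$ is the subgraph induced by $C$.

A *routing of value $r$* for request $i$ consists of an $s_i$–$t_i$ flow and a $t_i$–$s_i$ flow, each of value $r$. We identify it with its load, the sum of the two flows. It is *valid* if its load is at most $u$.

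We compare with the following relaxation, used in [15, 6]. Choose $x_i\in[0,1]$ and, whenever $x_i>0$, a valid routing $f_i$ of value $d_i$, subject to $\sum_i x_if_i\le u$. Let OPT be the maximum of $\sum_i w_ix_i$. It is at least the weight of any routable set. We take $w_i=d_i$ except in Theorem 1.2.

### 2.2 Undirected Graphs and Vertex Capacities

Given an undirected graph, replace each edge $e$ by two opposite arcs of capacity $u(e)$. An undirected flow together with its reversal is a routing, whose load on each arc equals the load on the edge. Conversely, given a routing, average its first flow with the reversal of its second. The resulting load on an edge is the average of the loads on its two arcs. Neither transformation increases congestion.

The load of a vertex counts all flow paths that contain it, including those that end there. To model a capacity $u(v)$ in a directed graph, split $v$ into an arc $v^-v^+$. Add a vertex $v^\circ$ and arcs $v^\circ v^-$ and $v^+v^\circ$, give all three arcs capacity $u(v)$, and move the terminals at $v$ to $v^\circ$. For an undirected graph, first replace edges by arcs as above and double the vertex capacities.

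These steps at most triple the number of vertices. It is thus enough to prove Theorems 1.1 and 1.2 in the model of Section 2.1.

### 2.3 Region Growing

We use the following standard fact.

**LEMMA 2.1.** *Let a directed graph have arc weights $c\ge0$ and lengths $y\ge0$, and let $Y\ge\sum_e c(e)y(e)$. Let $U(r)$ be the set of vertices at distance at most $r$ from a vertex $v$. For some $r\in[0,1/2]$, the arcs leaving $U(r)$ have total weight at most*
$$2\ln(n+1)\Big(\frac Yn+\sum_{e:\ \mathrm{tail}(e)\in U(r)}c(e)y(e)\Big).$$

PROOF. If $Y=0$, take $r=0$. Otherwise let $z(r)$ be the weight leaving $U(r)$, and put $W(r)=Y/n+\int_0^r z$. An arc $e$ contributes to $z$ on an interval of length at most $y(e)$, which begins when its tail enters the ball. So $W(r)$ is at most the expression in parentheses, and $W(1/2)\le(n+1)W(0)$. If $z(r)>2\ln(n+1)W(r)$ held for all $r$, integrating $W'/W$ would give $W(1/2)>(n+1)W(0)$. ∎

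A suitable ball can be found by trying them all. Reversing the arcs gives the same statement for in-balls.

## 3. ALGORITHM

### 3.1 Starting Point

Exponential arc lengths keep the congestion within $O(\log n)$ times the largest congestion caused by a single request. We would therefore like each request to use only about an $\epsilon/\log n$ fraction of any arc. In [9], a terminal achieves a similar effect by first spreading its flow over a tree reserved for it. A large demand does not fit on a tree, and it may have to fill cuts far from its terminals. For example, a demand of 2 on a unit-capacity cycle fills every edge.

We start from any valid routing and try to replace the middle of each path by an augmenting path in a copy of the network with scaled-down capacities. When this fails, we find a cheap cut, hand its smaller side to the request, and continue on the other side. Since the cuts are cheap, few requests of the optimum depend on crossing them. Later requests that lie inside a piece already handed out belong to a deeper *level*, and we serve one random level.

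### 3.2 Thinning a Flow

Given an ordered partition $(A,K,B)$ of a set $C$, its *cut arcs* are the arcs inside $C$ that leave $A$ or enter $B$. Parts may be empty. A closed walk in $G[C]$ that avoids the cut arcs stays in one part.

**LEMMA 3.1.** *Let $C\subseteq V$, let $c$ and $y$ be nonnegative vectors on the arcs inside $C$, and let $Y=\sum_e c(e)y(e)$. Let $P_1,\dots,P_N$ be simple $s$–$t$ paths in $G[C]$, with repetitions allowed. In polynomial time we can find a partition $(A,K,B)$ of $C$ and nonnegative integer vectors $p,g$ on the arcs inside $C$ such that:*

*(a) $p+g$ is an $s$–$t$ flow of value $N$.*

*(b) $p(e)$ is at most the number of paths $P_r$ through $e$. If $|K|>\frac34|C|$, then $p$ is zero inside $K$.*

*(c) $g\le c$, and $g(e)=0$ whenever $y(e)>1$. Also $\sum_e (y(e)+1/n)\,g(e)\le 2N$.*

*(d) $|A\cup B|\le\frac34|C|$.*

*(e) Let $F$ be the set of cut arcs, and let $\mu$ be the number of arcs on which $c$ is not an integer. Then*
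$$c(F)\le 2N+\mu+2\ln(n+1)\Big(\frac{|A\cup B|}{n}\,Y+\sum_{e\text{ with an end in }A\cup B}c(e)y(e)\Big).$$

PROOF. Start with $K=C$, $A=B=\emptyset$ and $p=g=0$. At any time, define a residual graph $R$ on the current set $K$. An arc $e$ inside $K$ appears in $R$, with length $y(e)$ and weight $c(e)$, if $g(e)+1\le c(e)$. Its reverse appears, with length and weight zero, if $g(e)\ge1$.

Process the paths in order. For the current path $P$, apply the first step below that is applicable, and repeat until $P$ is settled.

1. If $|K|\le\frac34|C|$, or $P$ has no arc inside $K$, add $P$ to $p$. This settles $P$.
2. Let $v$ and $w$ be the first and last vertices of $P$ in $K$. If $R$ has a simple $v$–$w$ path of length at most 1, augment $g$ by one unit along it. Add the prefix of $P$ up to $v$ and the suffix of $P$ from $w$ to $p$. This settles $P$.
3. Otherwise, the out-ball of $v$ and the in-ball of $w$ of radius $1/2$ in $R$ are disjoint, so one has at most $|K|/2$ vertices. If the out-ball does, apply Lemma 2.1 at $v$ and move the resulting out-ball from $K$ to $A$. If not, apply the lemma at $w$ and move the resulting in-ball from $K$ to $B$.

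Step 3 shrinks $K$, so there are at most $N+n$ steps.

Settling a path adds to $p+g$ a signed vector with net supply one at $s$ and net demand one at $t$. Both $p$ and $g$ remain nonnegative, so (a) holds.

While $|K|>\frac34|C|$, nothing added to $p$ is inside the current $K$. As $K$ only shrinks, (b) follows.

An augmentation increases $g$ on fewer than $n$ arcs, of total length at most 1, and keeps $g\le c$. This gives (c).

Before the last use of step 3 we have $|A\cup B|<|C|/4$, and that step moves at most $|C|/2$ vertices. This gives (d).

For (e), we first check that the following always holds:
$$g\text{ is zero on every arc that enters }A\text{ or leaves }B.\tag{1}$$
Augmentations change $g$ only inside $K$, so they preserve (1). Suppose an out-ball $U$ moves to $A$. An arc from $K\setminus U$ to $U$ has $g=0$, since otherwise its reverse would be an arc of length zero leaving the ball. Arcs from $B$ to $U$ have $g=0$ by (1). So (1) is preserved, and the case of an in-ball is symmetric.

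Each augmentation changes the net flow of $g$ out of any fixed set by at most one. By (1), the final $g$ therefore sends at most $N$ units out of the final $A$ and at most $N$ units into the final $B$. Hence $g(F)\le2N$.

Now take $e\in F$ and consider the step at which it ceases to be inside $K$. At that step $e$ leaves the out-ball being moved, or enters the in-ball being moved. The value $g(e)$ never changes afterwards. There are two cases.

- If $e$ is absent from $R$ at that step, then $g(e)=\lfloor c(e)\rfloor$. Such arcs have total weight at most $2N+\mu$.
- If $e$ is present in $R$, it is counted in the bound of Lemma 2.1 for that ball.

There are at most $|A\cup B|$ balls. An arc that contributes to the sum in Lemma 2.1 has an end in the ball, so it contributes for no later ball. Adding the bounds proves (e). ∎

### 3.3 Maintaining Clusters

We now describe a deterministic process with a parameter $\theta\in(0,1]$. It *admits* some of the requests. Our algorithms will accept a subset of the admitted ones.

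The process maintains a partition of $V$ into *clusters*, initially $\{V\}$, and an arc set $X$, initially empty. A cluster $C$ has *level* $j$ if
$$(3/4)^{j+1}n<|C|\le(3/4)^jn .$$
There are $h=O(\log n)$ levels. Each level $j$ has its own length function $y_j$, initially zero. Put $\lambda=2\lceil\log_2(n+1)\rceil+2$.

A request $(s,t,d)$ whose terminals lie in different clusters is rejected. If both lie in a cluster $C$, an *admission rule*, specified later, either rejects the request or admits it. On admission the rule supplies a number $\delta>0$ and two lists of simple paths in $G[C]$, one from $s$ to $t$ and one from $t$ to $s$. We require:

- **(R1)** The two lists together contain at most $u(e)/\delta$ paths through each arc $e$.
- **(R2)** Each list has at most $d/\delta$ paths, and $\theta u(e)/\delta$ is an integer for all but at most $d/\delta$ arcs.

The admitted request is assigned the level $j$ of $C$ and is processed as follows.

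1. Apply Lemma 3.1 to each list separately, with $c=\theta u/\delta$ and $y=y_j$. Call the resulting vectors $p^+,g^+$ and $p^-,g^-$.
2. Define the *private load* of the request as $\delta(p^++p^-)$, and its *shared load* as $\sigma=\delta(g^++g^-)$. The private load is at most $u$, and $\sigma\le2\theta u$.
3. Replace $C$ by the nonempty parts of the common refinement of the two partitions. Add the cut arcs of both partitions to $X$.
4. For every arc, set
$$y_j(e)\leftarrow y_j(e)+\Big(y_j(e)+\frac1n\Big)\frac{\sigma(e)}{2\theta u(e)} .$$

Let $D_j$ be the total demand admitted at level $j$, and let $D=\sum_jD_j$. Let $X_j$ be the set of arcs added to $X$ by level-$j$ requests.

For a level-$j$ request $i$ with cluster $C$, let $Z_i$ be the set of vertices of $C$ whose new cluster has level greater than $j$. By Lemma 3.1(d), $Z_i$ contains $A\cup B$ for both partitions. If either partition has $|K|\le\frac34|C|$, then $Z_i=C$. Lemma 3.1(b) therefore shows:
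$$\text{every arc with positive private load for }i\text{ has an end in }Z_i.\tag{2}$$
The level of the cluster containing a vertex never decreases. So later clusters of level $j$ avoid $Z_i$, and the sets $Z_i$ of one level are disjoint.

**LEMMA 3.2.** *For any admission rule satisfying (R1) and (R2), the following hold at all times.*

*(a) Every closed walk in $G-X$ lies in one cluster.*

*(b) If a level-$j$ request has positive private load on an arc, no later level-$j$ request has any load on that arc.*

*(c) The total shared load of level $j$ is at most $\lambda\theta u$.*

*(d) $u(X_j)\le(6+16\ln(n+1))\,D_j/\theta$.*

PROOF. Part (a) follows by induction from the definition of cut arcs. Part (b) follows from (2), since a request places load only inside its own cluster.

For (c), let $\ell(e)$ be the current shared load of level $j$ on $e$. Each update multiplies $y_j(e)+1/n$ by $1+\sigma(e)/(2\theta u(e))$. Since $1+x\ge2^x$ on $[0,1]$,
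$$y_j(e)+\frac1n\ \ge\ \frac1n\,2^{\ell(e)/(2\theta u(e))}.$$
By Lemma 3.1(c), $\ell(e)$ grows only when $y_j(e)\le1$, and hence only when $\ell(e)\le2\theta u(e)\log_2(n+1)$. It then grows by at most $2\theta u(e)$. This proves (c).

For (d), let $Y_j=\sum_e u(e)y_j(e)$. By Lemma 3.1(c) and (R2), a request of demand $d$ increases $Y_j$ by
$$\frac1{2\theta}\sum_e\Big(y_j(e)+\frac1n\Big)\sigma(e)\le\frac{2d}{\theta}.$$
Thus $Y_j\le2D_j/\theta$.

Multiply the bound of Lemma 3.1(e) by $\delta/\theta$ and use (R2). The cut arcs from one call have capacity at most
$$\frac{3d}{\theta}+2\ln(n+1)\Big(\frac{|A\cup B|}{n}Y_j+\sum_{\substack{e\text{ inside }C\\ \text{with an end in }A\cup B}}u(e)y_j(e)\Big).$$
Lengths only increase, so we may use their latest values here. Since $A\cup B\subseteq Z_i$, each vertex and each arc is counted for at most one level-$j$ request, and thus in at most two calls. Summing over the calls gives $u(X_j)\le6D_j/\theta+8\ln(n+1)Y_j$, which proves (d). ∎

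### 3.4 Low Congestion Routings

Let $0<\epsilon\le1/4$ and $\theta=\epsilon/\lambda$. We admit a request $(s,t,d)$ in cluster $C$ if it has a valid routing of value $(1-\epsilon)d$ in $G[C]$. This can be tested by linear programming.

Put $\delta=\epsilon d/m$. Decompose each of the two flows into at most $m$ simple paths, discarding cycles. A path carrying $a$ units is listed $\lfloor a/\delta\rfloor$ times. The length $N$ of each list satisfies
$$(1-2\epsilon)d\le N\delta\le d.$$
Since $m\le d/\delta=m/\epsilon$, both (R1) and (R2) hold.

**LEMMA 3.3.** *Under this rule, $\mathrm{OPT}\le D+u(X)/\epsilon=O(\epsilon^{-2}\log^2n)\,D$.*

PROOF. Let $i$ be a rejected request and let $f_i$ be any valid routing of value $d_i$. We claim that $f_i(X)\ge\epsilon d_i$ for the final set $X$.

Suppose not. Then in each direction, paths carrying more than $(1-\epsilon)d_i$ units avoid $X$. Any two such paths in opposite directions form a closed walk through $s_i$ and $t_i$. The set $X$ only grows, so by Lemma 3.2(a) all these paths lay in one cluster when $i$ arrived. The request would then have been admitted, a contradiction.

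For any solution of the relaxation we now have
$$\sum_{i\text{ rejected}}x_id_i\le\frac1\epsilon\sum_ix_if_i(X)\le\frac{u(X)}\epsilon .$$
Admitted requests contribute at most $D$. Lemma 3.2(d) gives the last bound in the statement. ∎

PROOF OF THEOREM 1.1. Choose a level $j$ uniformly at random in advance. Run the process on all requests, and accept exactly those admitted at level $j$. The process does not depend on $j$, so the expected throughput is
$$D/h=\Omega(\epsilon^2\,\mathrm{OPT}/\log^3n).$$

For an accepted request, the flows $\delta(p^++g^+)$ and $\delta(p^-+g^-)$ each have value at least $(1-2\epsilon)d$. By Lemma 3.2(b), an arc carries private load from at most one accepted request. By Lemma 3.2(c), the shared loads sum to at most $\epsilon u$. We scale each flow up to value $d$. The resulting congestion is at most $(1+\epsilon)/(1-2\epsilon)\le1+6\epsilon$. Using $\epsilon/6$ in place of $\epsilon$ completes the proof. ∎

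PROOF OF THEOREM 1.2. Number the $k$ requests so that $b_i=w_i/d_i$ is nonincreasing, and put $b_{k+1}=0$. Run the process in this order. Let $x$ be optimal for the weighted relaxation. Lemma 3.3, applied to the first $r$ requests, gives
$$\sum_{i\le r}x_id_i\le O(\epsilon^{-2}\log^2n)\sum_{\substack{i\le r\\ i\text{ admitted}}}d_i .$$
Multiply by $b_r-b_{r+1}\ge0$ and sum over $r$. The admitted requests have weight $\Omega(\epsilon^2\,\mathrm{OPT}/\log^2n)$. Output the level of largest weight, routed as above. ∎

### 3.5 No Congestion Routings

In this subsection and in Section 4, the graph is undirected with integer edge capacities, and $1/\theta$ is an integer. We replace edges by arcs as in Section 2.2 and use the following form of the process.

The admission rule supplies an integral flow in $G[C]$ of value at most $d$ that obeys the capacities. Call its unit paths the *base paths*. Put $\delta=\theta$. The first list contains $1/\theta$ copies of each base path, and the second contains their reversals. Both (R1) and (R2) hold.

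We call Lemma 3.1 on the first list only. For the second we use the mirror image of that output, reversing all arcs and exchanging $A$ and $B$. This is a legitimate output, because by induction $y_j$ agrees on opposite arcs. Loads also agree on opposite arcs, and equal the undirected load of the first flow. We may therefore speak of edges. The set $X$ consists of the edges that join distinct clusters. An edge is *private* for a request if the request has positive private load on it.

The vector $g^+$ is an integral flow from the vertices $v$ to the vertices $w$ used in step 2 of Lemma 3.1, counted with multiplicity. After discarding cycles, it decomposes into paths that match these two multisets. Call these paths, some of which may be trivial, the *links* of the request. By Lemma 3.2(c),
$$\text{each edge }e\text{ lies on at most }\lambda u(e)\text{ links of any one level.}\tag{3}$$

The request now has as many $s$–$t$ *walks* as there are paths in the first list. Each walk is either a whole base path, or a prefix of a base path followed by a link and a suffix of a base path. The parts of a walk outside its link use only private edges.

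For Theorem 1.3, take $1/\theta=2\lambda+4\Delta$, and admit a request if $G[C]$ has an $s$–$t$ flow of the full value $d$. Say that $i'$ *blocks* $i$ if they have the same level, $i'$ is earlier, and a link of $i'$ uses a private edge of $i$.

**LEMMA 3.4.** *Level $j$ has at most $\kappa D_j$ blocking pairs, where $\kappa=O(\theta^{-1}\log^2n)$.*

PROOF. Let $Q$ be a link of a level-$j$ request $i'$, and let $i$ be a later request of that level. Suppose an edge $ab$ of $Q$ has $a\in Z_i$ and $b\notin Z_i$. Its ends share a cluster just before $i'$ and do not just after $i$. Until $i$ is processed, the cluster of $a$ has level $j$. So the ends were separated by a level-$j$ request, and $ab\in X_j$.

It follows that $Q$ meets at most $1+|Q\cap X_j|$ of the later sets $Z_i$ of level $j$. By (2), this bounds the number of requests blocked through $Q$. Level $j$ has at most $D_j/\theta$ links. By (3), the number of blocking pairs is at most $D_j/\theta+\lambda u(X_j)$. Now apply Lemma 3.2(d). ∎

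PROOF OF THEOREM 1.3. Choose a level $j$ uniformly at random. Mark each request admitted at that level independently with probability $q=1/(2\kappa\Delta)$. Accept a marked request unless a marked request blocks it. Given $j$, the expected throughput is at least
$$qD_j-q^2\kappa D_j\Delta=qD_j/2 .$$

By integrality of maximum flows, a rejected request can send at most $d-1$ units within a cluster. Any valid flow for it therefore places at least $1\ge d/\Delta$ units on $X$. As in Lemma 3.3,
$$\mathrm{OPT}\le D+\Delta\,u(X)=O(\Delta\theta^{-1}\log n)\,D.$$
The expected throughput is at least $qD/(2h)$. Hence the competitive ratio is $O(\Delta^2\theta^{-2}\log^4n)=O(\Delta^4\log^6n)$.

It remains to route the accepted requests. Allow each one the full capacity of its private edges, and twice its shared load on every other edge. A private edge of an accepted request is used by no later request, by Lemma 3.2(b). It is not private for an earlier request either, and no link of an earlier accepted request uses it. Counting only the shared load carried by links, every other edge receives a total allowance of at most $2\lambda\theta u\le u$. So the allowances obey the capacities.

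We check that the allowance of a request $(s,t,d)$ supports a flow of value $d$. Take an $s$–$t$ cut, and let the integer $a$ be the capacity of the request's private edges in it. If $a\ge d$ there is nothing to prove, so assume $a\le d-1$.

Sending $\theta$ units on each walk gives a flow of value $d$. It uses at most $(1+2\theta)a$ units on the private edges of the cut. Since $2\theta a\le1/2\le(d-a)/2$, its links carry at least $(d-a)/2$ units on the other edges of the cut. The allowance of the cut is thus at least $a+(d-a)=d$. The max-flow min-cut theorem gives the required flow. ∎

### 3.6 Dependence on $\epsilon$ and $\Delta$

**PROPOSITION 3.5.** *Fix $\eta\in(0,1)$ and assume P $\ne$ NP. No deterministic algorithm running in time polynomial in the input size, $1/\epsilon$ and $\Delta$ approximates throughput within $\epsilon^{\eta-1}\mathrm{polylog}(n)$ with congestion $1+\epsilon$, or within $\Delta^{1-\eta}\mathrm{polylog}(n)$ without congestion. This holds offline, in undirected graphs, with a common sink.*

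PROOF. Given a simple graph $H$ on $r$ vertices, give its edges unit capacity and join every vertex to a new vertex $t$ by an edge of capacity $r$. Create a request $(v,t,d_v)$ with $d_v=r+\deg_H(v)$ for each vertex $v$. Put $\Delta=2r$ and $\epsilon=1/(2r)$.

An independent set is routable: each member sends $r$ units directly and one unit through each neighbor. If $v$ and $w$ are adjacent, the cut around $\{v,w\}$ has capacity $d_v+d_w-2$, so accepting both forces congestion above $1+\epsilon$.

All demands lie in $[r,2r]$. Either algorithm would therefore approximate maximum independent set within $r^{1-\eta}\mathrm{polylog}(r)$. This is NP-hard [21]. ∎

## 4. INTEGRAL ROUTINGS

Let $G$ be an undirected multigraph with $m$ unit-capacity edges and no isolated vertices. A vertex set $T$ is *$\alpha$-well-linked* if every cut $(U,V\setminus U)$ has at least $\alpha\min(|T\cap U|,|T\setminus U|)$ edges. We use two known results.

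**THEOREM 4.1 (CHUZHOY [12]).** *Let $T$ be an $\alpha$-well-linked set of $k$ vertices, with $\alpha\le1$. In randomized polynomial time one can partition $T$ into groups of size at most $\mathrm{polylog}(k)/\alpha$ with the following property. Given pairs of vertices of $T$ that have at most one endpoint in each group altogether, one can efficiently and with high probability connect all the pairs by paths with congestion $O(1)$.*

**THEOREM 4.2 (BECK AND FIALA [4]).** *Suppose each element of a set system lies in at most five sets. Any assignment of values in $[0,1]$ to the elements can be rounded to $\{0,1\}$ in polynomial time so that the sum over each set changes by at most five.*

The next lemma combines Theorem 4.1 with the decomposition argument of [10].

**LEMMA 4.3.** *There is an integer $\gamma=\mathrm{polylog}(m)$ for which the following holds. Given nontrivial paths with at most $\lambda$ through each edge, we can discard at most one eighth of them and divide the ends of the rest into groups of size at most $\gamma$. For any subfamily in which at most six paths have an end in any one group, we can connect the two ends of every path with total congestion $O(1)$.*

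PROOF. The number of paths is some $k\le\lambda m$. Let $\tau(U)$ count the path ends in $U$, and put $\alpha=1/(16\lambda\log_2(2\lambda m))$.

Run an $O(\log m)$-approximation for sparsest cut [19] on each component. Whenever it finds a cut $(U,U')$ with fewer than $\alpha\min(\tau(U),\tau(U'))$ edges, delete those edges and repeat. Charge the deleted edges to the ends on the side with fewer ends. Each end is charged at most $\log_2(2k)$ times, so at most $2\alpha k\log_2(2k)$ edges are deleted. Discard the paths that use them. There are at most $k/8$ such paths.

Attach a new leaf for each of the $2k$ ends. In each final component these leaves are $\Omega(\alpha/\log m)$-well-linked. Theorem 4.1 gives groups of size $\mathrm{polylog}(m)$.

Consider a subfamily as in the statement, and treat each component separately. If the component has one group, it contains at most six of the pairs, and we connect them arbitrarily. Otherwise, order its groups cyclically. Replace each pair that lies within one group by two pairs that meet at a leaf of the next group. The pairs now form a loopless multigraph of bounded degree on the groups. Split it into $O(1)$ matchings and apply Theorem 4.1 to each. ∎

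PROOF OF THEOREM 1.4. Run the process of Section 3.5 with $1/\theta=24\gamma$. Note that $\gamma$ does not depend on $\theta$. Admit a request if $G[C]$ has $\lceil d/2\rceil$ edge-disjoint $s$–$t$ paths, and use these as its base paths.

A valid flow for a rejected request places at least $d/2$ units on $X$. So $\mathrm{OPT}\le D+2u(X)$, and some level $j$ has $D_j=\Omega(\theta\,\mathrm{OPT}/\log^2n)$. Keep only that level.

By (3), Lemma 4.3 applies to its nontrivial links. Discard a walk if its link is discarded. Accept the requests that retain at least half of their walks. These requests originally owned at least three quarters of all walks. A request of demand $d$ has between $d/(2\theta)$ and $d/\theta$ walks, so the accepted demand is at least $3D_j/8$.

Give the value $24\theta=1/\gamma$ to every retained walk of an accepted request. Regard a whole base path as a prefix followed by a trivial suffix. Form the following sets of these walks.

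- For each request, take its walks. Their sum is at least $12\lceil d/2\rceil\ge6d$.
- For each base path, take the walks that begin with a prefix of it. Their sum is at most 24.
- For each base path, take the walks that end with a suffix of it. Their sum is at most 24.
- For each group, take the walks whose link has an end in it. Their sum is at most 1.

Each walk lies in at most five sets, so Theorem 4.2 applies. After rounding, each accepted request has at least $6d-5\ge d$ selected walks, and we keep $d$ of them.

At most six selected links have an end in any group. By Lemma 4.3 we can replace all the selected links by paths with the same ends and total congestion $O(1)$. The remaining parts of the walks use private edges. By Lemma 3.2(b), an edge is private for at most one request, and it lies on one base path of that request. It is therefore used by at most 29 selected prefixes and 29 selected suffixes. Shortcutting the walks to paths completes the proof. ∎
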